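# Local Observation Costs Max-Min Fairness Far More than Efficiency: Worst-Case Rates for Joint Order Dispatching and Driver Repositioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed ride-hailing policies let each driver select orders and reposition using only nearby information. We ask how far drivers must see to match a centralized platform in long-term efficiency and in max-min fairness of expected incomes. We study a planar grid with independent passengers, trips of bounded length, and known demand laws and starting locations. Drivers share a random seed and observe the current state within radius $r$. We prove that every centralized policy has a local counterpart whose loss per time slot is $O(\sqrt{\log r/r})$ on average over drivers and $O(1/\log r)$ for every single driver. The bounds are uniform in the fleet size, city size and horizon, and need no discounting or mixing. The first rate is optimal up to $\sqrt{\log r}$. The logarithmic behavior of the second is also unavoidable. On specially constructed road networks, every local policy loses $\Omega((\log\log r/\log r)^2)$ in max-min income with identical drivers, and $\Omega(1/\log r)$ when orders can be restricted to vehicle classes. Thus, in the worst case, accuracy $\varepsilon$ needs radius about $\varepsilon^{-2}$ for efficiency but $\exp(\varepsilon^{-\Theta(1)})$ for max-min fairness. Protecting the mean income of the worst fixed fraction of drivers restores a polynomial radius.

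## CCS CONCEPTS

• **Computing methodologies** → **Multi-agent planning**; • **Applied computing** → **Transportation**.

## KEYWORDS

Ride-Hailing; Max-Min Fairness; Local Policies; Price of Locality

## 1 INTRODUCTION

A ride-hailing platform steers its fleet by dispatching orders and repositioning idle drivers. A popular design trains policies centrally and then lets each driver act on what she sees nearby [1, 2, 3]. Sun et al. [1] apply this design to two long-term objectives at once: total income, called *efficiency*, and the smallest expected income of a driver, called *max-min fairness*. Their agents observe a $3\times3$ window, and their convergence theorem concerns stationary points of the training objective. This leaves a more basic question open. How good is the best policy that local observation permits, and is the answer the same for both objectives?

The usual guarantees for local policies rest on discounting or on weak interaction between agents [4, 5, 6]. A fleet with undiscounted incomes offers neither. A misplaced driver can stay misplaced, so small errors may accumulate over the whole horizon.

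We prevent such accumulation by cutting the city into districts and fixing in advance every crossing of a district border. Each district then solves its own control problem. The border schedule carries few bits, and we show that committing to few bits costs little income. Repositioning is essential here, because it lets a driver keep her schedule when a hoped-for order does not appear.

This argument controls the total loss, but the loss may fall on a few drivers. We show that this can be unavoidable. Competition for orders can pass one driver's brief decisions to ever larger groups of drivers, who make ever longer commitments. The last of these groups is too far away to see the original event. A local policy must break the chain somewhere, and it has only about $\log r$ groups over which to spread the damage.

Our contributions, in the model of Sections 2 and 3 with a fixed bound on trip length, are as follows.

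- We prove that one radius-$r$ policy with a shared seed approximates any given centralized policy in both objectives. Per slot, the average driver loses $O(\sqrt{\log r/r})$ and every driver loses $O(1/\log r)$ in expectation.
- We prove worst-case lower bounds that hold even with memory and messages between nearby drivers. They determine the efficiency rate up to $\sqrt{\log r}$ and the fairness rate with vehicle classes up to a constant. For identical drivers they show that the fairness rate is still inverse polylogarithmic.
- We show that the mean income of the worst fixed fraction of drivers enjoys the fast rate. The "worst 10%" criterion used in the experiments of [1] is therefore fundamentally easier to decentralize than the max-min objective.

Sections 2 and 3 give the model. Section 4 presents the construction and its guarantees, and Section 5 the lower bounds. Section 6 reviews related work, and Section 7 concludes. All proofs are in the appendices.

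## 2 PRELIMINARIES

A city is a finite set of grids $\mathcal G\subset\mathbb Z^2$, with distances measured in the $\ell_\infty$ norm. Some pairs of grids at distance 1 are joined by two-way *roads*. Two diagonal roads may cross without meeting, as at an overpass. There are $N$ drivers with given starting grids. In each slot $t=0,\dots,T-1$, a driver stays where she is or travels along one road.

**Definition 1 (Demand).** *There are finitely many potential passengers $e$, each with a slot $t_e$ and an origin $g_e$. Their requests $\omega_e$ are independent and take finitely many values. A request is either empty or an order. An order consists of a route from $g_e$ that takes $d\le L$ slots and ends by time $T$, a price in $[0,d]$, and a set of eligible drivers.*

An order appears at the start of slot $t_e$ and expires unless it is accepted in that slot. Demand laws may vary arbitrarily over space and time. Drivers are *identical* if all of them are eligible for every order, as in [1]. Eligibility sets model vehicle classes, like the compatibility graphs of [7, 8].

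**Definition 2 (Income).** *The income $u^i\in[0,T]$ of driver $i$ is the total price of the orders she serves. Its expectation under policy $\pi$ is $J^i(\pi)$.*

## 3 FORMULATION

The control problem has the following elements.

- **Action**: An idle driver accepts an order in her grid for which she is eligible, or repositions by staying or taking a road. On accepting, she receives the price and is busy until the route ends. Each order is served at most once, with collisions resolved by any fixed rule.
- **Observation**: A driver sees the slot index and the current orders and drivers within distance $r$. For each such driver she sees the identity, location and unfinished route.
- **Local policy**: In the class $\Pi_r$, a driver's action depends only on her identity, her current observation, and a shared seed drawn before slot 0 independently of demand.
- **Communicating policy**: The larger class $\Pi_r^+$ also allows private randomness, unlimited memory, and unlimited messages between drivers within distance $r$, relayed instantly.
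- **Centralized policy**: The class $\Pi_\infty$ contains all randomized policies that see the entire past and present.

All policies are designed with knowledge of the demand laws and starting grids. The objective of [1] is

$$(1-\lambda)\min_i J^i(\pi)+\lambda\sum_i J^i(\pi),\qquad \lambda\in[0,1].\tag{1}$$

**Definition 3 (Price of Locality).** *For fixed $L$, the price of locality for efficiency is the supremum over instances of*

$$\frac1{NT}\Big(\sup_{\pi\in\Pi_\infty}\sum_iJ^i(\pi)-\sup_{\pi\in\Pi_r}\sum_iJ^i(\pi)\Big).$$

*The price for fairness is defined in the same way, with $\min_i$ in place of $\sum_i$ and $T$ in place of $NT$.*

The model differs from the simulator of [1], where orders wait briefly, starting grids are random, and agents see only summary statistics and share no seed.

## 4 SOLUTION METHOD

Throughout, let

$$b=r+1,\qquad \delta=\frac{L\ln(5b)}{b}.$$

### 4.1 Districts and Itineraries

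Tile the plane with $b\times b$ squares, called *districts*, shifted by a uniformly random offset $O\in\{0,\dots,b-1\}^2$. Every driver sees her whole district. An order is *internal* if its route stays in one district. The *itinerary* $Z^i$ of driver $i$ lists her moves between districts, each with its slot and its two grids.

Fix the offset, a set $S$ of drivers with weights $w_i\ge0$, and feasible itineraries $z$ for them. The *district problem* is to maximize $\mathbb E\sum_{i\in S}w_iu^i$, with no other drivers present, over online policies that accept only internal orders and always produce $z$. Denote its value by $V_S(O,z)$.

The itineraries determine who is in each district in each slot, and every entering driver is idle at a prescribed grid. Hence the constraints and rewards separate across districts, and the sum of the districts' value functions solves the Bellman equation. States from which an itinerary cannot be kept have value $-\infty$. Each district therefore has an optimal deterministic rule that uses only the slot, its current orders, and the drivers of $S$ inside it.

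### 4.2 Policy Construction

Algorithm 1 turns a centralized policy into a local one for given weights. Drivers of very different weights go into separate tiers, so a heavy driver never pays to keep a light driver on schedule. The final policy is a mixture of the algorithm's outputs.

**Algorithm 1: Localization**

*Input:* a policy $\pi\in\Pi_\infty$, weights $w_i=a+\mu_i$ with $a>0$ and $\mu_i\ge0$, and a ratio $\rho\ge2$.

*Before slot 0:*

1. Draw $O$. Simulate $\pi$ on an independent copy of the demand and record the itineraries.
2. Draw $U$ uniformly from $[0,1)$. Cut the weight axis at those numbers $\rho^{n+U}$, $n\in\mathbb Z$, that are at least $2a$. Drivers whose weights lie in the same half-open piece form a *tier*.
3. Solve the district problem of each tier.

*In every slot and district:*

4. Compute the actions that each tier's rule prescribes.
5. Give an order claimed by several tiers to the heaviest of them. The other claimants reposition along the first step of its route.

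Each driver can perform steps 4 and 5 from her own observation, so the resulting policy is in $\Pi_r$.

### 4.3 Performance Analysis

**Theorem 1.** *Suppose $\delta\le1/16$. For every instance and every $\pi\in\Pi_\infty$, there is one policy $\pi'\in\Pi_r$ satisfying both*

$$\sum_iJ^i(\pi')\ge\sum_iJ^i(\pi)-4\sqrt\delta\,NT$$

*and*

$$J^i(\pi')\ge J^i(\pi)-\frac{28\,T}{\ln(1/\delta)}\quad\text{for every driver } i.$$

The proof is in Appendix A. In particular, locality costs objective (1) at most $28(1-\lambda)T/\ln(1/\delta)+4\lambda\sqrt\delta NT$.

Next, let $\mathrm{Worst}_\alpha(x)$ be the mean of the $\alpha N$ smallest entries of $x\in\mathbb R^N$, where $\alpha N$ is a positive integer.

**Theorem 2.** *Suppose $\delta\le1/16$, and let $\pi\in\Pi_\infty$.*

*(a) Some $\pi'\in\Pi_r$ satisfies $\mathrm{Worst}_\alpha(J(\pi'))\ge\mathrm{Worst}_\alpha(J(\pi))-4T\sqrt{\delta/\alpha}$.*

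*(b) Suppose also that $T\ge b$ and that observations show what each nearby driver has earned since entering her current district. Then the realized incomes of some local policy $\pi'$ satisfy*

$$\mathbb E_{\pi'}\mathrm{Worst}_\alpha(u)\ge\mathbb E_{\pi}\mathrm{Worst}_\alpha(u)-5T\sqrt\delta/\alpha\quad\text{for all }\alpha.$$

The proof is in Appendix B. With $\alpha=1$ and $\alpha=0.1$, part (b) covers the GMV and Worst metrics of [1] simultaneously.

## 5 LOWER BOUNDS

### 5.1 Efficiency

**Theorem 3.** *For every $r\ge1$ there is an instance with two identical drivers, $L=1$, $T=18r$, and a rectangular city with all roads, in which every policy in $\Pi_r^+$ falls short of the centralized optimum of $\sum_iJ^i$ by at least $NT/(125\sqrt r)$. If drivers can move only by serving orders, there is such an instance with shortfall at least $NT/15$.*

The proof is in Appendix C. The second statement shows why dispatching and repositioning must be treated jointly: with dispatching alone, the price of locality does not tend to zero.

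### 5.2 Fairness

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large $r$, there are instances with $L=1$ and $T=O(r\log r)$ in which every policy in $\Pi_r^+$ falls short of the centralized optimum of $\min_iJ^i$ by at least*

*(a) $cT(\ln\ln r/\ln r)^2$, with identical drivers;*

*(b) $cT/\ln r$, with $O(\log r)$ vehicle classes.*

The proof is in Appendix D. It uses a designed road network with overpasses, in which drivers form levels $0,\dots,\ell$. The number of drivers and the length of their commitments grow geometrically with the level. When a random order at level 0 fails to appear, one driver at each level should switch to the next job in a chain. The top driver cannot see whether to switch.

A policy that cares only about efficiency can ignore the random orders and let the few drivers at level 0 bear the loss. A fair policy must spread the loss, but passing it up one level multiplies its size as fast as it multiplies the number of drivers who can share it.

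**Table 1: The price of locality for fixed $L$.**

| Objective | Lower bound | Upper bound | Radius for loss $\varepsilon$ |
|---|---|---|---|
| Efficiency | $\Omega(r^{-1/2})$ | $O(\sqrt{\log r/r})$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Fairness, identical drivers | $\Omega((\log\log r/\log r)^2)$ | $O(1/\log r)$ | between $e^{\Omega(\varepsilon^{-1/2})}$ and $e^{O(1/\varepsilon)}$ |
| Fairness, vehicle classes | $\Omega(1/\log r)$ | $O(1/\log r)$ | $e^{\Theta(1/\varepsilon)}$ |

## 6 RELATED WORK

Trade-offs between efficiency and fairness in ride-hailing have been proved for centralized matching [7, 8, 9]. Sühr et al. [10] study repeated matching with priority for worse-off drivers, a rule that step 5 of Algorithm 1 resembles. Tu et al. [11] reduce fairness to efficiency in symmetric weakly coupled MDPs. Theorem 4(a) shows that under local observation, different starting grids alone can separate the two objectives.

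Table 2 lists the closest results on locality. Recent work refines the conditions for spatial decay [12] and gives finite-sample guarantees that exploit it [13]. DeWeese and Qu [6] treat mobile agents, and their lower bound, like Theorem 3, uses two agents who must commit before seeing each other. Floréen et al. [14] show that *static* max-min linear programs on grids have an error polynomially small in the radius. Theorem 4 shows that this fails for fleet control.

**Table 2: Guarantees for local decisions.**

| Work | Setting | Objective | Error in radius $r$ |
|---|---|---|---|
| [4] | Fixed network, discounted | Sum (stationarity) | Exponentially small |
| [5] | Fixed network, weak interaction | Sum (stationarity) | Exponentially small |
| [6] | Mobile agents, discounted | Sum | Exponentially small |
| [14] | Static linear program on a grid | Max-min | $O(1/r)$ |
| This paper | Mobile agents, undiscounted | Sum and max-min | Table 1 |

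Several of our tools are known. The random tiling is the shifting technique [15, 16]. The coupling and inequality in Lemma 2 are Marton's [17], and bounding the gain from adaptivity by information follows the principle of [18]. Random geometric thresholds and dual prices are standard. To our knowledge, the reduction to fixed itineraries, the amplifying instance, and the resulting separation are new.

## 7 CONCLUSIONS

With independent demand, bounded trips and repositioning, local policies with a shared seed approach centralized ones uniformly in the fleet, city and horizon. The worst-case loss decays polynomially in the radius for efficiency and for the worst fixed fraction of drivers, but only polylogarithmically for the worst single driver.

Two gaps remain open: a factor $\sqrt{\log r}$ for efficiency, and the power of the logarithm for fairness among identical drivers. Our guarantees are meaningful only for large radii. They establish that good local policies exist and do not give an efficient way to train them.

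## REFERENCES

[1] J. Sun, H. Jin, Z. Yang, L. Su, and X. Wang. Optimizing long-term efficiency and fairness in ride-hailing via joint order dispatching and driver repositioning. *KDD*, 2022.

[2] K. Lin, R. Zhao, Z. Xu, and J. Zhou. Efficient large-scale fleet management via multi-agent deep reinforcement learning. *KDD*, 2018.

[3] M. Li et al. Efficient ridesharing order dispatching with mean field multi-agent reinforcement learning. *WWW*, 2019.

[4] G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

[5] G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.

[6] A. DeWeese and G. Qu. Locally interdependent multi-agent MDP: Theoretical framework for decentralized agents with dynamic dependencies. *ICML*, 2024.

[7] V. Nanda, P. Xu, K. A. Sankararaman, J. Dickerson, and A. Srinivasan. Balancing the tradeoff between profit and fairness in rideshare platforms during high-demand hours. *AAAI*, 2020.

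[8] Y. Xu and P. Xu. Trade the system efficiency for the income equality of drivers in rideshare. *IJCAI*, 2020.

[9] N. S. Lesmana, X. Zhang, and X. Bei. Balancing efficiency and fairness in on-demand ridesourcing. *NeurIPS*, 2019.

[10] T. Sühr, A. J. Biega, M. Zehlike, K. P. Gummadi, and A. Chakraborty. Two-sided fairness for repeated matchings in two-sided markets. *KDD*, 2019.

[11] X. Tu, Y. Adulyasak, N. Akbarzadeh, and E. Delage. Fair resource allocation in weakly coupled Markov decision processes. *AISTATS*, 2025.

[12] S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. *arXiv:2602.16966*, 2026.

[13] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. *arXiv:2611.04072*, 2026.

[14] P. Floréen, P. Kaski, T. Musto, and J. Suomela. Approximating max-min linear programs with local algorithms. *arXiv:0710.1499*, 2007.

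[15] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.

[16] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.

[17] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 1996.

[18] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

## A PROOF OF THEOREM 1

Let $H$ denote entropy in nats, and note that $2L/b\le\delta$. We first show that itineraries carry little information.

**Lemma 1.** *In a run of $\pi$, driver $i$ makes at most $2T/b$ border crossings in expectation and earns at most $\delta T$ from non-internal orders in expectation. Moreover, $H(Z^i\mid O)\le4\delta T/L$.*

*Proof.* The offset is independent of the run, so each move crosses a border with probability at most $2/b$. A served order is thus non-internal with probability at most $2L/b\le\delta$. This gives the first two claims.

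The offset and the earlier crossings determine the driver's current district, and at most $12b$ moves leave it. Let $q\le2/b$ be her crossing probability in slot $t$. The conditional entropy of that slot's entry in $Z^i$ is at most

$$q\ln(e/q)+q\ln(12b)\le\tfrac2b\ln(6eb^2)\le\tfrac4b\ln(5b).$$

The chain rule over slots finishes the proof. □

The next lemma lets us choose the outcome of a low-entropy statistic in advance.

**Lemma 2.** *Let $\xi$ be independent of the demand $\omega$, and let $Z=Z(\xi,\omega)$. Draw $(\xi,z)$ from the law of $(\xi,Z)$, independently of the real demand. Then one can generate a fictitious demand $\omega'$ online, with $\omega'_e$ available in slot $t_e$, such that $(\xi,\omega')$ has the law of $(\xi,\omega)$ and $Z(\xi,\omega')=z$. Moreover, for all nonnegative functions $a_e=a_e(\xi,\omega')$,*

$$\mathbb E\sum_ea_e\mathbf 1\{\omega'_e\ne\omega_e\}\le\Big(2H(Z\mid\xi)\;\mathbb E\sum_ea_e^2\Big)^{1/2}.$$

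*Proof.* Order the passengers by slot. Let $P=\prod_eP_e$ be the demand law and $Q=P(\cdot\mid Z(\xi,\cdot)=z)$. Let $Q_e$ be the law under $Q$ of coordinate $e$, given the fictitious requests generated so far.

On seeing $\omega_e=x$, set $\omega'_e=x$ with probability $\min\{1,Q_e(x)/P_e(x)\}$. Otherwise draw $\omega'_e$ in proportion to $(Q_e-P_e)_+$. Since $\omega_e$ is independent of everything earlier, $\omega'_e$ has law $Q_e$ given the whole past. Hence $\omega'\sim Q$, which proves the claims about its law.

For the same reason, later fictitious requests are independent of $\omega_e$ given $(\xi,z,\omega'_{\le e})$. Therefore

$$\kappa_e:=\Pr(\omega'_e\ne\omega_e\mid\xi,\omega')=\big(1-P_e(\omega'_e)/Q_e(\omega'_e)\big)_+.$$

Every term of $\mathrm{KL}(Q_e\|P_e)=\sum_x[Q_e\ln(Q_e/P_e)-Q_e+P_e](x)$ is nonnegative, and $-\ln v-1+v\ge(1-v)^2/2$ on $(0,1]$. Thus

$$\sum_xQ_e(x)\big(1-P_e(x)/Q_e(x)\big)_+^2\le2\,\mathrm{KL}(Q_e\|P_e).$$

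The chain rule gives $\mathbb E\sum_e\kappa_e^2\le2\,\mathbb E\,\mathrm{KL}(Q\|P)=2H(Z\mid\xi)$. Apply Cauchy–Schwarz to $\mathbb E\sum_ea_e\kappa_e$. □

**Lemma 3.** *Let $z$ be the itineraries of a set $S$ of drivers in a simulated run of $\pi$. Then*

$$\mathbb E\,V_S(O,z)\ge\sum_{i\in S}w_iJ^i(\pi)-4T\Big(\delta|S|\sum_{i\in S}w_i^2\Big)^{1/2}.$$

*Proof.* Apply Lemma 2 with $\xi$ consisting of $O$ and the random coins of $\pi$, and with $Z=(Z^i)_{i\in S}$. Run $\pi$ on $\omega'$, and let the real drivers of $S$ trace their paths in this fictitious run. A real driver accepts an order exactly when her fictitious copy does, the order is internal, and $\omega'_e=\omega_e$. She makes all other moves by repositioning. This online policy always produces $z$, so its value given $(O,z)$ is at most $V_S(O,z)$.

The fictitious run has expected weighted income $\sum_Sw_iJ^i(\pi)$. Skipping non-internal orders costs at most $\delta T\sum_Sw_i\le T(\delta|S|\sum_Sw_i^2)^{1/2}$.

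To bound the cost of mismatches, let $a_e$ be the weighted price that $S$ collects from passenger $e$ in the fictitious run. Prices are at most $L$ and incomes at most $T$, so $\sum_ea_e^2\le LT\sum_Sw_i^2$. Lemma 1 gives $H(Z\mid\xi)\le4\delta T|S|/L$. By Lemma 2, mismatches cost at most $T(8\delta|S|\sum_Sw_i^2)^{1/2}$. Finally, $1+\sqrt8<4$. □

**Lemma 4.** *Given the draws in steps 1 and 2 of Algorithm 1, the expected weighted income of tier $S$ is at least $V_S(O,z)$ minus the expected weighted price of the claims it loses.*

*Proof.* Let $V_t(s)$ be the tier's optimal value from state $s$, before the orders of slot $t$ appear. These orders are independent of the past. So the weighted price claimed in slot $t$, plus $V_{t+1}$ of the intended next state, has conditional expectation $V_t(s_t)$.

A driver who loses a claim ends the slot idle in the intended grid. This cannot lower $V_{t+1}$, because an idle driver can imitate any unfinished route. Summing over $t$ proves the claim. □

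We now prove the theorem. Run Algorithm 1 with $\rho=\delta^{-1/4}\ge2$, and write $\mu(S)=\sum_{i\in S}\mu_i$.

*Loss within tiers.* Weights below the first cut are less than $2a\rho$. For the tier $S$ that they form,

$$|S|\sum_Sw_i^2\le N\big(Na^2+3a\rho\,\mu(S)\big)\le\big(Na+2\rho\,\mu(S)\big)^2.$$

In any other tier, weights differ by a factor of at most $\rho$, and $w_i\ge2a$ implies $w_i\le2\mu_i$. There,

$$|S|\sum_Sw_i^2\le\rho\Big(\sum_Sw_i\Big)^2\le\big(2\rho\,\mu(S)\big)^2.$$

The errors in Lemma 3 therefore total at most $4\sqrt\delta\,NTa+8\rho\sqrt\delta\,T\sum_i\mu_i$.

*Loss between tiers.* Suppose driver $i$ wins a contested order. Then she lies above the first cut, so $w_i\le2\mu_i$. Let $\theta_i$ be the largest number $\rho^{n+U}$ not exceeding $w_i$. Each lighter tier has at most one claimant, so the losers' weights sum to at most $\theta_i(1+\rho^{-1}+\cdots)\le2\theta_i$.

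Driver $i$ wins orders of total price at most $T$, and $\mathbb E\theta_i=w_i\int_0^1\rho^{-v}dv\le w_i/\ln\rho$. Lost claims thus cost at most $4T\sum_i\mu_i/\ln\rho$ in expectation.

*Mixing over weights.* Since $\delta^{1/4}\ln(1/\delta)\le4/e$, we have $8\rho\sqrt\delta+4/\ln\rho\le28/\ln(1/\delta)$. For a deterministic local policy $\sigma$, define

$$X_0(\sigma)=\sum_i\big(J^i(\sigma)-J^i(\pi)\big)+4\sqrt\delta NT,\qquad X_i(\sigma)=J^i(\sigma)-J^i(\pi)+\frac{28T}{\ln(1/\delta)}.$$

Lemmas 3 and 4, averaged over the seed, show that for every $a>0$ and $\mu\ge0$ some $\sigma$ has $aX_0(\sigma)+\sum_i\mu_iX_i(\sigma)\ge0$. There are finitely many $\sigma$, so this extends to $a=0$ by continuity. The minimax theorem gives a distribution over $\sigma$ under which $X_0,\dots,X_N$ all have nonnegative means. Let the shared seed draw from it. □

## B PROOF OF THEOREM 2

*(a)* We have $\mathrm{Worst}_\alpha(x)=\min_w\sum_iw_ix_i$, where $w$ ranges over probability vectors with entries at most $1/(\alpha N)$. Each such $w$ satisfies $N\sum_iw_i^2\le1/\alpha$. Lemma 3, with $S$ the whole fleet, gives a deterministic local policy with $\sum_iw_iJ^i\ge\mathrm{Worst}_\alpha(J(\pi))-4T\sqrt{\delta/\alpha}$. The minimax theorem gives one mixture that works for all $w$.

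*(b)* A *visit* is a maximal stay of a driver in one district. Since $T\ge b$, each driver has at most $3T/b$ visits in expectation. Extend the itineraries by a *quota* for each visit, namely the integer part of the income from internal orders during it.

Encode a quota $q$ with the geometric law $(b+1)^{-1}(1+1/b)^{-q}$, at cost at most $\ln(b+1)+q/b$. A driver's quotas sum to at most $T$, so they add entropy at most

$$\tfrac{3T}b\ln(b+1)+\tfrac Tb\le4\delta T/L.$$

The extended itineraries of the fleet thus have entropy at most $8\delta NT/L$ given $O$.

Draw them from a simulated run of $\pi$ with incomes $u$. Let $\pi'$ keep the itineraries, accept only internal orders, and minimize the expected *shortfall* $\sum_{\text{visits}}(\text{quota}-\text{earnings})_+$. This problem again separates across districts, and its optimal rule needs only the stated observations.

Under the policy in the proof of Lemma 3, applied to the extended itineraries, the shortfall is at most the price of the mismatched orders. By Lemma 2, the optimal expected shortfall is therefore at most $(2\cdot(8\delta NT/L)\cdot NLT)^{1/2}=4\sqrt\delta NT$.

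Let $u'$ be the incomes under $\pi'$. Then $(u^i-u'^i)_+$ is at most the sum of driver $i$'s simulated non-internal income, her number of visits, and her shortfall. Hence

$$\mathbb E\sum_i(u^i-u'^i)_+\le\big(\delta+\tfrac32\delta+4\sqrt\delta\big)NT\le5\sqrt\delta NT.$$

Passing from $u$ to $u'$ lowers the sum of the $\alpha N$ smallest entries by at most $\sum_i(u^i-u'^i)_+$. □

## C PROOF OF THEOREM 3

Let $R=8r$ and $T=18r$. The city is $[-R,R]\times[0,R]$. Driver 1 starts at $(0,0)$ and driver 2 at $(0,R)$. Call a one-slot order *stationary* if it ends in the grid where it starts.

- In each slot $t<r$, every grid $(x,0)$ with $|x|\le r$ has an order of price 1 to $(x\pm1,0)$, with an independent fair sign. Grid $(0,R)$ has a stationary order of price $1/2$.
- In each slot $t\ge r$, each of the two *hot spots* $(\pm R,0)$ has one stationary order of price $1/2$.

Define the deficits $D_1=r+(T-r)/2-u^1$ and $D_2=T/2-u^2$. Let $x_t$ be the first coordinate of driver 1 at time $t$. Let $X$ be the sum over $t<r$ of the signs of the orders at $(x_t,0)$. Under any policy, $X$ is a sum of $r$ independent fair signs and is independent of the policy's randomness.

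A centralized policy lets both drivers serve orders until time $r$. It then sends driver 1 to the nearer hot spot and driver 2 to the other. Its total deficit is $R-|X|/2$.

Now take a policy in $\Pi_r^+$. Until time $3r$, driver 2 is more than $r$ away from driver 1 and from all random orders. Let $\sigma\in\{\pm1\}$ be the sign of her first coordinate at time $3r$, with $\sigma=1$ at zero. Then $\sigma$ is independent of $X$. Put $B=(-\sigma R,0)$. At least one of the following cases occurs.

1. *Driver 1 earns at $B$.* If she has $k$ unpaid slots before time $r$, then $|x_r-X|\le2k$. Afterwards she needs at least $R+\sigma x_r$ unpaid moves. So $D_1\ge k+(R+\sigma X-2k)/2$. Also $D_2\ge R/2$, because driver 2 needs $R$ unpaid moves to reach either hot spot.
2. *Driver 2 earns at $B$.* She is unpaid between times $r$ and $3r$, and then needs at least $R$ more moves. So $D_2\ge r+R/2$, while $D_1\ge(R-r)/2$.
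3. *Nobody earns at $B$.* Then $D_1+D_2\ge(T-r)/2=R+r/2$.

In every case $D_1+D_2\ge R+\sigma X/2$, which has mean $R$. Hölder's inequality and $\mathbb EX^4\le3r^2$ give $\mathbb E|X|\ge\sqrt{r/3}$. The gap is therefore at least $\sqrt{r/12}\ge NT/(125\sqrt r)$.

For the second statement, keep the hot spots and replace the other orders by orders of price zero. In slot 0, driver 1 is offered one order, to $(1,0)$ or $(-1,0)$ with equal probability. From each of these grids, a chain of orders in consecutive slots leads to the hot spot on that side. Two diagonal chains, starting in slot 0, lead from $(0,R)$ to the two hot spots.

A centralized policy reaches both hot spots at time $R$. Under a policy in $\Pi_r^+$, driver 2 must choose her chain blindly, so with probability at least $1/2$ some hot spot is never reached. The loss is at least $(T-R)/4\ge NT/15$. □

## D PROOF OF THEOREM 4

### D.1 From Layered Graphs to Cities

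We describe the instance as a layered directed graph, in which each arc goes from one layer to the next. The following lemma turns it into a city.

**Lemma 5.** *Suppose all in-degrees and out-degrees are at most 2. Suppose nodes have integer heights that change by at most 1 along an arc, and at most $M$ nodes share a layer and a height. Then, for some $F=F(M)$, the arcs can be drawn as eastbound routes of $F$ roads each, with each layer in one column, so that routes share grids only at common endpoints. Routes of arcs whose tails differ in height by $D$ are at distance at least $D-4$.*

*Proof.* Give each height a block of $4M$ consecutive rows. Within its layer, give each node three consecutive rows of its block and place it in the middle one. Its arcs leave and enter through the other two rows.

Between these first and last steps, view the arcs as tokens in distinct rows. At most $2M$ tokens start in each block. One column can exchange the contents of two adjacent rows by crossing diagonals. Hence $(8M)^2$ columns suffice for any rearrangement inside two adjacent blocks.

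First, in parallel for all block pairs $(2k,2k+1)$, move the tokens that must cross within the pair. Each block then holds at most $4M$ tokens. Next use the pairs $(2k-1,2k)$ to bring every token to its final row. This takes $F=2+2(8M)^2$ columns in all, and no token strays more than two blocks from its tail. □

The city consists of exactly the grids and roads of these routes, and all drivers start in the first column. An arc that *pays* $p\le1$ has a one-slot order of price $p$ on its first road. The order appears in the slot in which a driver who has always moved east arrives there.

A driver who once fails to move east is late for every later order. When bounding incomes, we may therefore assign each driver a complete directed path that contains all the orders she serves. A *track* is a path without internal branching, and its pay is spread evenly over its arcs.

### D.2 The Instance

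Let $A=4\ell$ for part (a) and $A=2$ for part (b), where $\ell\ge2$ is the least integer with $A^{\ell-1}\ge2r+10$. Then $\ell=O(\ln r/\ln\ln r)$ in (a) and $\ell=O(\ln r)$ in (b). For *levels* $j=0,\dots,\ell$, set

$$d_j=A^{\min(j,\ell-1)},\qquad c_j=A^{j-1},\qquad p_j=\tfrac12-j\gamma,\qquad\text{where }\gamma=\tfrac1{8\ell}.$$

Let $K=d_\ell/2$ and $\Lambda=9d_\ell$. The layers run from $-\Lambda$ to $\Lambda$. For each *round* $m=0,\dots,K-1$ and level $j$, there is a *fork* $f_{m,j}$ in layer $m$ and a *join* $z_{m,j}$ in layer $m+4d_j$. They are linked by four kinds of tracks.

- **Jobs.** For $0\le j\le\ell$, job $C_{m,j+1}$ runs from layer $m+d_j$ to layer $m+2d_j$. Job $C_{m,0}$ is a single arc leaving $f_{m,0}$. For $1\le j\le\ell$, job $C_{m,j}$ pays $c_j$. Job $C_{m,\ell+1}$ pays $d_\ell/2$. Job $C_{m,0}$ pays $c_0$ with probability $1/2$ and otherwise nothing, independently over rounds. This is the only randomness.
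- **Connectors.** Unpaid tracks lead from $f_{m,j}$ to the starts of $C_{m,j}$ (for $j\ge1$) and $C_{m,j+1}$. Tracks lead from the ends of $C_{m,j}$ and $C_{m,j+1}$ to $z_{m,j}$, paying $d_j-c_j$ and $0$ respectively.
- **Home tracks.** Let $\tau_{m,j}=8d_j$ if $m+8d_j<K$, and $\tau_{m,j}=\Lambda-m$ otherwise. A track paying $p_j\tau_{m,j}-d_j$ leads from $z_{m,j}$ to layer $m+\tau_{m,j}$. In the first case it ends at $f_{m+8d_j,j}$. In the second it ends at a new node and is called *final*. Always $\tau_{m,j}\ge8d_j$.
- **Entry tracks.** For each $m<\min(K,8d_j)$, one driver *of level $j$* starts in layer $-\Lambda$ on a private track to $f_{m,j}$. It pays $\Lambda/2-p_j(\Lambda-m)$, plus $d_\ell/4$ if $j=\ell$.

Every track's pay lies between zero and its length. Every path from a fork of round $m$ to $z_{m,j}$ pays exactly $d_j$, unless it uses $C_{m,\ell+1}$ or an empty $C_{m,0}$, in which case it pays less. Each fork $f_{m,\ell}$ can be reached only by its own *top driver*. In part (b), orders on home tracks of level $j$ are restricted to drivers of level $j$.

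Consider the following centralized policy. In round $m$, the driver at each fork $f_{m,j}$ takes $C_{m,j}$ if the random order appears and $C_{m,j+1}$ otherwise. She then continues to $z_{m,j}$. The order appears in the slot in which these choices are made, and no two drivers collide. Every driver has expected income exactly $\Lambda/2$.

### D.3 Heights and Separation

Let $h_0=0$ and $h_{j+1}=h_j+2d_j$, and call $[h_j,h_{j+1}]$ *band $j$*. Forks and joins of level $j$ have height $h_j$. Tracks rise or fall by one per arc unless stated otherwise.

- The connectors into $C_{m,j+1}$ go to the middle of band $j$, and the job rises from there to $h_{j+1}$. The connector from its end to $z_{m,j}$ falls. The one to $z_{m,j+1}$ rises for half its length and then falls.
- Job $C_{m,0}$ and its outgoing connector, four arcs in all, stay at height 0.
- A home track of level $j$ zigzags across band $j$ with period $4d_j$.
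- The entry track to $f_{m,j}$ stays at height $h_j+m$ until layer 0 and then falls.

We check that $M$ is an absolute constant. Apart from entry tracks and final tracks, round $m$ is contained in the translate by $m$ layers of one pattern, which visits each height $O(1)$ times. These tracks therefore put $O(1)$ nodes at any given layer and height. The final tracks of level $j$ come from at most $8d_j$ consecutive rounds, so they add at most four nodes, and a height lies in at most two bands. The entry tracks of level $j$ have distinct heights in $[h_j,h_j+8d_j)$, and a height lies in at most four such intervals.

Lemma 5 thus applies with constant $F$, and $T=2F\Lambda=36FK=O(r\log r)$.

In layers up to $K$, nodes reachable by top drivers have height at least $h_\ell-K$. Nodes reachable by other drivers have height at most $h_{\ell-1}+2K$. Since $h_\ell-h_{\ell-1}=4K$, these two parts of the map are disconnected from each other and at distance at least $K-4>r$. No driver gets beyond layer $K$ before the last fork decision is made, and all random orders lie in the lower part.

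Fix a policy in $\Pi_r^+$. Let $Y_m=1$ if the top driver of round $m$ leaves her fork on time toward $C_{m,\ell+1}$. Otherwise let $Y_m=0$, and take her assigned path through $C_{m,\ell}$. By the separation just proved, $Y_m$ is independent of the demand.

### D.4 Bounding the Weighted Income

Give each driver of level $j$ the weight $w_j=A^{-j}$, and let $\beta=1/A$. Then $w_jc_j=\beta$ for all $j$, $w_jd_j=1$ for $j<\ell$, and $w_\ell d_\ell=\beta$. Each level has at most $8d_j$ drivers, so the total weight $W$ is at most $8(\ell+1)$.

Set $y_j=\gamma w_j/2+w_\ell/8$ in part (a) and $y_j=w_j/8$ in part (b). Define

$$g_k(j)=w_kp_j-y_j,\qquad s_k=g_k(k).$$

In part (a) we have $\beta=2\gamma$. In both parts, $p_k\ge3/8$, $y_k\le w_k/4$ and $\tau_{m,j}\ge8d_j$. It follows that, for all $j$ and $k$,

$$y_j\tau_{m,j}\ge\beta,\qquad s_k\tau_{m,j}\ge w_kd_j.\tag{2}$$

In part (a) we also have

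$$\big(s_k-g_k(j)\big)\tau_{m,j}\ge\beta\qquad\text{for }j\ne k.\tag{3}$$

To see this, note that $g_k(j)-g_k(j+1)=\gamma\big(w_k-\tfrac12w_j(1-1/A)\big)$. Since $A\ge8$, this is at least $\gamma w_j/2$ for $j\ge k$ and at most $-\gamma w_j/4$ for $j<k$. So $s_k-g_k(j)$ is at least $\gamma w_j/4$ when $j<k$, and at least $\gamma w_{j-1}/2$ when $j>k$. Multiplying by $8d_j$ gives at least $2\gamma$ in both cases.

Now fix a realization. Let $\eta_m=\beta$ if $C_{m,0}$ is empty and $Y_m=0$, and let $\eta_m=0$ otherwise. For the analysis, place a *toll* $\eta_m$ on each of $C_{m,1},\dots,C_{m,\ell}$, and a toll $y_j\tau_{m,j}-\eta_m$ on the home track leaving $z_{m,j}$. Other tracks have toll zero. By (2) all tolls are nonnegative, and they sum to

$$\sum_{m,j}y_j\tau_{m,j}-\sum_m\eta_m.\tag{4}$$

The *surplus* of a level-$k$ driver on a track is $(w_k\cdot\text{pay}-\text{toll})_+$, or zero if she is ineligible. The drivers on a track collect fractions of its pay that sum to at most one. Hence the total weighted income is at most the sum of all tolls plus the sum of all drivers' surpluses along their paths.

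After its entry track, a path splits into *cycles*. Each cycle runs from a fork of some round $m$, through a join $z_{m,j}$, to the end of that join's home track.

**Lemma 6.** *The surplus of a level-$k$ driver on such a cycle is at most $s_k\tau_{m,j}$. If the cycle uses $C_{m,\ell+1}$, it is at most $s_k\tau_{m,j}-\beta/2$.*

*Proof.* Write $\tau=\tau_{m,j}$. First let $j=k$. We claim that the surplus before the join is at most $w_kd_k-\eta_m$.

- If the job is one of $C_{m,1},\dots,C_{m,\ell}$, its weighted pay is at least $\beta$, so its toll is deducted in full.
- If the job is $C_{m,0}$ and $\eta_m>0$, it is empty, which costs $w_0c_0=\beta$.
- If the job is $C_{m,\ell+1}$, then $\eta_m=0$ and the surplus is $w_\ell d_\ell-\beta/2$. Only the top driver of round $m$ can use this job, and then $j=k=\ell$.

By (2), the surplus on the home track is $s_k\tau-w_kd_k+\eta_m$. Adding the two parts proves both claims for $j=k$.

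Now let $j\ne k$. The surplus before the join is at most $w_kd_j$. In part (b) the home track adds nothing, and (2) finishes the proof. In part (a) the total is at most

$$w_kd_j+\big(g_k(j)\tau-w_kd_j+\beta\big)_+=\max\{w_kd_j,\ g_k(j)\tau+\beta\}\le s_k\tau,$$

by (2) and (3). □

The lengths $\tau$ of the cycles of a driver who enters in round $m$ sum to $\Lambda-m$, whichever levels she visits. Applied to the centralized paths, this also shows that $\sum_m\tau_{m,j}$ is the sum of $\Lambda-m$ over the drivers of level $j$.

Add the entry pays, the tolls (4) and the bounds of Lemma 6, and use $s_j+y_j=w_jp_j$. Writing $j(i)$ for the level of driver $i$, we obtain

$$\sum_iw_{j(i)}u^i\le\frac{W\Lambda}2+\frac{K\beta}4-\sum_m\Big(\eta_m+\frac\beta2Y_m\Big).$$

Since $Y_m$ is independent of the random order, each term of the last sum has mean $\beta/2$. A minimum is at most a weighted mean, so

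$$\min_iJ^i\le\frac\Lambda2-\frac{K\beta}{4W}\le\frac\Lambda2-\frac{T}{1152\,F\,A(\ell+1)}.$$

The centralized policy attains $\Lambda/2$. Finally, $A(\ell+1)=O((\ln r/\ln\ln r)^2)$ in part (a) and $A(\ell+1)=O(\ln r)$ in part (b). This proves Theorem 4. □
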